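# Notes on Thresholding Polynomials in Tensor PCA: The Low-Degree Prediction Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisky, Wein and Bandeira located, up to a constant factor, the signal strength at which the degree-$D$ likelihood ratio of the spiked tensor model diverges in norm. They asked whether such a calculation determines what can be achieved by thresholding a polynomial of degree $D$. We prove that in this model it does, with no loss in degree or in signal strength. For $2\le D\le n^c$, where $c>0$ is an absolute constant, a degree-$D$ threshold test can strongly distinguish if and only if $\|L_n^{\le D}\|\to\infty$. When the norm is bounded, we find the exact optimal tradeoff between the two error probabilities, even for arbitrary Boolean combinations of $n^c$ thresholds.

We also rule out spectral methods without requiring their error probability to be small, and for tensors of high order we extend the lower bound to degree $n^\delta$ for any $\delta<1$.

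## Overview

Tensor PCA [RM14] is the problem of deciding whether a Gaussian tensor of order $p$ has been shifted by a spike $\lambda x^{\otimes p}$. It is a standard test case for the low-degree method [HS17, HKP+17, Hop18]. For Rademacher spikes, Theorem 3.3 of [KWB19] gives constants $A_p<B_p$ such that, for $\omega(1)\le D\le 2n/p$, the low-degree likelihood ratio (LDLR) satisfies
$$\|L_n^{\le D}\|=O(1)\ \text{ if }\lambda\le A_pn^{-p/4}D^{(2-p)/4},\qquad \|L_n^{\le D}\|\to\infty\ \text{ if }\lambda\ge B_pn^{-p/4}D^{(2-p)/4}.$$
This agrees with the tradeoff achieved by known algorithms [WEM19, KX25, Li25]. However, it concerns only the moments of polynomials. Questions 4.1 and 4.2 of [KWB19] ask whether the norm also governs the error probabilities of the tests obtained by thresholding them. Partial answers include:

- lower bounds for thresholds and spectral methods whose type I error is exponentially small in the degree [KWB19, Theorems 4.3 and 4.4], with a version for strong separation in [BW26];
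- lower bounds for particular statistics, such as constant-size subgraph counts [HKK+26] and eigenvalues of the observed matrix [CL26];
- lower bounds for polynomial thresholds in non-Gaussian component analysis [DKLP25];
- the theorem of Diakonikolas and Kane [DK26] that exactly matching $\widetilde O(D^2)$ Gaussian moments fools degree-$D$ thresholds to constant accuracy;
- optimal error tradeoffs for $p=2$, conditional on hardness conjectures [MW25, NW26].

The quadratic loss in [DK26] is unavoidable for general distributions, and it is costly here. An argument that passes through the LDLR of degree $D^2$ can reach only $\lambda\approx n^{-p/4}D^{(2-p)/2}$, which has the wrong exponent for every $p\ge3$. Nagda and Wein [NW26] also raise the finer question of the best error tradeoff among threshold tests of a given degree.

We answer these questions for the spiked tensor model with $D\le n^c$. In particular, for $p\ge3$ and $D\to\infty$, degree-$D$ threshold tests pass from useless to perfect at $(1+o(1))\lambda_D$, where
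$$\lambda_D:=(pn)^{-p/4}(e/D)^{(p-2)/4}.$$
That the *norm* has its transition at $\lambda_D$ is a routine consequence of Stirling's formula. Our contribution is the statement about tests.

Some ingredients come from earlier work. Our optimal statistic counts connected 2-regular hypergraphs, as does the algorithm of Li [Li25], and it is related to the tensor cumulants of [KMW24]. Smoothing a sign by comparing a polynomial with its derivatives is an idea from pseudorandomness [Kan11, KM22], brought to hypothesis testing in [DKLP25].

Section 1 states the main results. Section 2 develops the tools, and Section 3 proves the main theorem. Section 4 treats spectral methods and larger degrees.

## 1 Towards an Optimal Low-Degree Test

### 1.1 The Model and the Tests

Fix $p\ge2$, and put $N=n^p$ and $c=10^{-5}$. Except in Theorem 4.2, we assume $2\le D\le n^c$. We write $|\cdot|$ for Euclidean norms of vectors and tensors, and $\|\cdot\|$ for the $L^2$ norm over all randomness present.

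**Definition 1.1.** Let $Z\in\mathbb R^N$ be a standard Gaussian tensor. Let $X=\lambda x^{\otimes p}$ be independent of $Z$, where the $x_i$ are i.i.d. with mean $0$, variance $1$ and $|x_i|\le n^c$. The laws of $Z$ and $Z+X$ are denoted $\mathbb Q_n$ and $\mathbb P_n$. The LDLR $L_n^{\le D}$ is the projection of $d\mathbb P_n/d\mathbb Q_n$ onto polynomials of degree at most $D$ in $L^2(\mathbb Q_n)$.

**Definition 1.2.** A *degree-$D$ threshold test* is a function $\tau=\Gamma(\operatorname{sign}f_1,\dots,\operatorname{sign}f_k)$, where $k\le n^c$, the $f_i$ are nonzero real polynomials of degree at most $D$, and $\Gamma:\{\pm1\}^k\to\{0,1\}$ is arbitrary. A sequence of tests *strongly distinguishes* if $\mathbb Q_n(\tau=1)\to0$ and $\mathbb P_n(\tau=1)\to1$.

### 1.2 Computing the Low-Degree Quantities

An array $u\in[n]^{r\times p}$ has $r$ *rows*, each indexing an entry of the tensor. We call elements of $[n]$ *letters*. For a tensor $\xi$, write $\xi^u$ for the product of the $r$ entries indexed by $u$, and define $\partial^u$ similarly. Let $H_u(Y)$ be the multivariate Hermite polynomial with leading monomial $Y^u$.

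Let $\mathcal C_r$ be the set of arrays in which every letter that occurs does so exactly twice, and whose rows form a connected graph when rows sharing a letter are joined. Define
$$g=\sum_{r=1}^D\frac{\lambda^r}{r!}\sum_{u\in\mathcal C_r}H_u,\qquad v_r=\frac{\lambda^{2r}|\mathcal C_r|}{r!},\qquad \mu_n^2=\|g(Z)\|^2=\sum_{r=1}^Dv_r.$$
We also use the proxy $W_r=\lambda^{2r}(prn/e)^{pr/2}/r!$. The following estimates are proved in Appendix A.1.

**Proposition 1.3.** *Let $1\le r\le D$.*

*(a) We have $v_r/2\le W_r\le(\lambda/\lambda_D)^{2r}(r/D)^{r(p-2)/2}$.*

*(b) If $p=2$, then $v_r=(1+o(1))(2n\lambda^2)^r/(2r)$. If $p\ge3$ and $pr$ is even, then*
$$v_r=\vartheta_{r,n}\,(\pi r)^{-1/2}(\lambda/\lambda_D)^{2r}(r/D)^{r(p-2)/2},$$
*where $\vartheta_{r,n}=\Theta(1)$ and $\vartheta_{r,n}\to1$ as $r,n\to\infty$.*

*(c) We have $\|L_n^{\le D}\|^2\ge1+\mu_n^2$. If $\mu_n=O(1)$, then $W_r=O(\sqrt D)$ and $\|L_n^{\le D}\|^2\le e^{\mu_n^2}+o(1)$.*

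### 1.3 The Power of Threshold Tests

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 1.4.** *Suppose $\mu_n\to\mu<\infty$.*

*(i) If $\alpha\in(0,1)$ and degree-$D$ threshold tests satisfy $\limsup\mathbb Q_n(\tau=1)\le\alpha$, then*
$$\limsup\mathbb P_n(\tau=1)\le\Phi\big(\Phi^{-1}(\alpha)+\mu\big).$$

*(ii) The law of $g$ converges to $\mathcal N(0,\mu^2)$ under $\mathbb Q_n$ and to $\mathcal N(\mu^2,\mu^2)$ under $\mathbb P_n$. Hence, for $\mu>0$, thresholding $g$ attains the bound in (i).*

**Corollary 1.5.** *The following are equivalent:*

1. *$\|L_n^{\le D}\|\to\infty$;*
2. *the sign of a single polynomial of degree at most $D$ strongly distinguishes;*
3. *some degree-$D$ threshold test strongly distinguishes.*

**Corollary 1.6.** *Let $p\ge3$ and $D\to\infty$. If $\lambda\le\lambda_D$, every degree-$D$ threshold test has $\mathbb P_n(\tau=1)-\mathbb Q_n(\tau=1)\to0$. If $\lambda\ge(1+\eta)\lambda_D$ for a fixed $\eta>0$, some such test strongly distinguishes. If $pD$ is even and $\lambda=\lambda_D\exp\big((t+\frac14\log D)/D\big)$ for a fixed $t$, then Theorem 1.4 applies with*
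$$\mu^2=\frac{e^{2t}}{\sqrt\pi\,(1-e^{-\nu})},\qquad \nu=\begin{cases}(p-2)/2&p\text{ even},\\ p-2&p\text{ odd}.\end{cases}$$

For $p=2$, $D\to\infty$ and fixed $\hat\lambda=\lambda\sqrt{2n}<1$, we get $\mu^2=-\frac12\log(1-\hat\lambda^2)$. This gives the curve of [MW25, NW26], which is therefore unconditionally optimal among threshold tests.

### 1.4 The Argument, Informally

The sign of a degree-$D$ polynomial $f$ has substantial Hermite weight far above degree $D$. However, $t\mapsto f(Z+tX)$ has degree $D$, so it is determined by $f(Z)$ and the first $D$ Taylor coefficients of its logarithm. We therefore need only $D$ derivatives in the direction of the spike, applied to a regularized logarithm. We show that the larger Hermite degree of that function costs only a polynomial factor.

To absorb this factor, we replace $X$ by a sum of many small steps. Each step is a combination of independent spikes with *complex* coefficients, chosen so that its effect is a small fraction of the effect of $X$. Adding the steps one at a time gives a differential inequality for the power of the test.

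## 2 Complex Spikes

Set
$$T=n^{10c},\qquad m=\lceil T^{40}\rceil,\qquad\varepsilon=1/m,\qquad\zeta=T^{36}\varepsilon^2,$$
so that $T^2\zeta=o(\varepsilon)$. In this section we assume that $W_r\le T$ for all $r\le D$ and that $n$ is large. Implicit constants depend only on $p$.

### 2.1 Basic Notions

Define real differential operators
$$\kappa_r=\frac{\lambda^r}{r!}\sum_{u\in\mathcal C_r}\partial^u,\qquad\kappa=\sum_{r=1}^D\kappa_r.$$
For smooth $h$ with polynomially bounded derivatives,
$$\mathbb E\,\kappa h(Z)=\mathbb E[g(Z)h(Z)],\qquad\text{and}\qquad\kappa g\equiv\mu_n^2.\tag{1}$$
The first identity is Gaussian integration by parts. For the second, connectedness prevents a proper subset of the rows of an array in $\mathcal C_{r'}$ from forming an array in $\mathcal C_r$. Thus $\kappa g$ is constant, and the first identity gives its value.

**Definition 2.1.** A *signal of weight $s\in\mathbb R$* is a sum $\xi=\sum_ia_iX_i$ of at most $T^{42}$ terms. Here the $X_i$ are independent copies of $X$, independent of $Z$, and the $a_i\in\mathbb C$ are constants with $|a_i|\le1$ and
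$$\sum_ia_i^r=s\qquad\text{for all }1\le r\le D.$$

Weights add when independent signals are added, and $X$ has weight $1$. The $D$ nontrivial $(D+1)$-th roots of unity give a signal of weight $-1$.

There is also a signal of weight $\varepsilon$ with $D$ terms. Write $(1-t)^\varepsilon=1-\sum_{j\ge1}b_jt^j$, where $b_j>0$ and $\sum b_j=1$. Its truncation at degree $D$ has no zero in the unit disc, so it equals $\prod_{i=1}^D(1-a_it)$ with $|a_i|\le1$. Taking logarithms modulo $t^{D+1}$ gives $\sum_ia_i^r=\varepsilon$ for $r\le D$.

For a smooth function $h$ on $\mathbb R^N$ with values in a complex Euclidean space, put
$$h^{[r]}=\frac1{r!}\sum_{u\in[n]^{r\times p}}\xi^u\,\partial^uh(Z),\qquad\Delta h=\sum_{r=1}^Dh^{[r]},\qquad\omega(h)=\sum_{r=1}^D|h^{[r]}|.$$
The formal series $\sum_rh^{[r]}t^r$ obeys the product and chain rules, since these are polynomial identities in $\xi$ that hold for real $\xi$. Functions written without an argument are evaluated at $Z$.

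### 2.2 Shifting Polynomials

The key estimate applies to polynomials of degree much larger than $D$, although it uses $W_r$ only for $r\le D$.

**Lemma 2.2.** *Let $\xi$ be a signal of weight $s\in\{0,\varepsilon\}$, let $1\le r\le D$, and let $h$ be a polynomial of degree at most $T^{18}$. Then*
$$\|h^{[r]}-s\kappa_rh\|\le T^{19}\varepsilon^2\|h\|,\qquad\|\kappa_rh\|\le T^{10}\|h\|.$$

*Proof.* **Reduction to a row sum.** Both operators lower Hermite degree by exactly $r$. We may therefore take $h=\sum_{w\in[n]^{d\times p}}\hat h_wH_w$ to be scalar, with $r\le d\le T^{18}$ and $\hat h$ symmetric in the rows. Then $\|h\|^2=d!\,|\hat h|^2$. Put
$$A_u=\xi^u-s\lambda^r\mathbf 1\{u\in\mathcal C_r\},\qquad\Sigma(u,u')=\mathbb E\,A_u\overline{A_{u'}}.$$
Differentiating and using the symmetry of $\hat h$,
$$\|h^{[r]}-s\kappa_rh\|^2=\frac{d!}{r!}\sum_{|S|=r}\ \sum_{w=w'\text{ off }S}\Sigma(w_S,w'_S)\,\hat h_w\overline{\hat h_{w'}},$$
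where $S\subseteq[d]$ is a set of rows. Let $\#w$ be the number of distinct letters in $w$. By the Schur test with weights $n^{-\#w/4}$, the right side is at most $\|h\|^2$ times
$$\max_w\ \frac1{r!}\sum_{S}\ \sum_{w'=w\text{ off }S}|\Sigma(w_S,w'_S)|\,n^{(\#w-\#w')/4}.\tag{2}$$

**Bounding one term.** Write $u=w_S$ and $u'=w'_S$. Call a letter *paired* if it occurs exactly twice in the three arrays $u,u',w_{S^c}$ together, with both occurrences in $u$ or both in $u'$. A position of $u$ or $u'$ whose letter is not paired is a *defect*. Joining rows that share a paired letter splits $u$ and $u'$ into connected *blocks*. A block with no defect is *closed*. Let $a,a'$ count the defects of $u,u'$, and let $q,q'$ count their closed blocks.

Expand $\mathbb E\,\xi^u\overline{\xi^{u'}}$ by assigning one of the spikes $X_i$ to each row. A term vanishes unless the assignment is constant on each block. A closed block with $j$ rows contributes the independent factor $\lambda^j\sum_ia_i^j=s\lambda^j$. There are at most $a+a'$ other blocks, each with at most $T^{42}$ assignments. Each paired letter contributes $1$, and each defect contributes at most $T$.

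The same reasoning applies to $\mathbb E\xi^u$ and $\mathbb E\xi^{u'}$, and shows that $\mathbb EA_u=0$ for $u\in\mathcal C_r$. Hence $\Sigma(u,u')$ is the covariance of $\xi^u$ and $\xi^{u'}$ if either array lies in $\mathcal C_r$, and is $\mathbb E\,\xi^u\overline{\xi^{u'}}$ otherwise. Therefore
$$|\Sigma(u,u')|\le2\lambda^{2r}\varepsilon^{q+q'}T^{43(a+a')}.$$
Moreover, $\Sigma(u,u')=0$ if some letter occurs exactly once in $(u,u')$. It also vanishes if $(a,q)=(0,1)$ or $(a',q')=(0,1)$, because it is then a covariance of independent variables.

Consider a nonzero term. An unpaired letter that occurs only in $u$, or only in $u'$, occurs at least three times. Thus
$$\#w-\#w'\le\frac{pr-a}2+\frac a3-\frac{pr-a'}2=\frac{a'}2-\frac a6.$$

**Counting the terms.** Fix $w$. The set $S$ can be recovered from the defect positions of $u$ and one row of each closed block: start from these rows, and repeatedly follow each non-defect position to the other occurrence of its letter in $w$. So at most $(pd)^ad^q$ sets $S$ arise with given $(a,q)$.

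Given $S$, we specify $u'$ by choosing:

- its defect positions;
- a matching of the other positions, and a letter for each matched pair;
- a list of $\lfloor a'/3\rfloor$ further letters;
- for each defect, a letter from this list or from $w$.

For even $j\le pr$ we have $(j-1)!!\le2(pr/e)^{pr/2}$. So the number of choices is at most
$$(pr)^{a'}\cdot2(pr/e)^{pr/2}n^{(pr-a')/2}\cdot n^{a'/3}(2pd)^{a'}\le2(prn/e)^{pr/2}\big(2p^2d^2n^{-1/6}\big)^{a'}.\tag{3}$$

**Summing.** Put $\beta=2p^2d^2T^{43}n^{-1/24}$. Since $n^{1/24}\ge T^{400}$, we have $\beta\le\varepsilon^4$. Nonzero terms with $a=a'=0$ have $q,q'\ge2$. So (2) is at most
$$4W_r\Big(\sum_{a+a'\ge1}\beta^{a+a'}\sum_{q\ge0}(d\varepsilon)^q+\varepsilon^2\sum_{q\ge2}(d\varepsilon)^q\Big)=O(W_rd^2\varepsilon^4)=O(T^{37}\varepsilon^4).$$
This proves the first inequality.

For the second, use the same counts with $\Sigma(u,u')=\lambda^{2r}\mathbf 1\{u,u'\in\mathcal C_r\}$. Again no letter occurs exactly once, and now $q\le1$. So (2) is $O(W_rd)=O(T^{19})$. ∎

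### 2.3 Shifting Smooth Functions

For smooth $h$ and $z\in\mathbb R^N$, define
$$[h]_z=\sum_{i\ge1}\frac{T^{-7i}}{i!}\,|\nabla^ih(z)|.$$
Call $h$ *tame* if $[h]_z\le1$ for every $z$. By the Leibniz rule, $|h(z)|+[h]_z$ is submultiplicative under products with scalar functions and under inner products.

**Lemma 2.3.** *If $h$ is tame and $\xi$ has weight $s\in\{0,\varepsilon\}$, then $\|\Delta h-s\kappa h\|=O(\zeta)$ and $\mathbb E\,\omega(h)^2=O(\zeta)$.*

*Proof.* We may subtract the mean, so that $\|h\|\le T^7$ by the Poincaré inequality. Let $h_d$ be the Hermite components of $h$. By Lemma 2.2, the part with $d\le T^{18}$ contributes at most $T^{27}\varepsilon^2$ to $\|\Delta h-s\kappa h\|$, and at most $T^{18}\varepsilon+T^{27}\varepsilon^2$ to $\|\omega(h)\|$.

For $d>T^{18}$, take $i=\lfloor\sqrt d/(4T^7)\rfloor$. Then
$$(d/2)^i\|h_d\|^2\le\|\nabla^ih\|^2\le(i\,T^7)^{2i},$$
so $\|h_d\|^2\le8^{-i}$. The tensors $\xi^{\otimes r}$ and $\lambda^r\mathbf 1_{\mathcal C_r}$ have norm at most $n^{pr}$, and $\|\nabla^rh_d\|\le d^{r/2}\|h_d\|$. The remaining components thus contribute
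$$O\Big(T\sum_{d>T^{18}}(n^pd)^Te^{-\sqrt d/(4T^7)}\Big)=e^{-\Omega(T^2)}.\qquad∎$$

### 2.4 Shifting Tests

Let $f$ be a nonzero polynomial of degree at most $T$, with values in a complex Euclidean space. Its *jet* is the vector-valued polynomial
$$J=Jf=\big(T^{-4j}\,\nabla^jf/j!\big)_{j\ge0}.$$
The jet vanishes nowhere on $\mathbb C^N$, so we may write $J=e^\ell U$ with $\ell$ real and $|U|=1$.

The definition gives $|\nabla^iJ|\le T^{5i}|J|$. Hence $[J]_z=O(T^{-2})|J(z)|$, and $F=|J|^2$ satisfies $[F]_z=O(T^{-2})F(z)$. Expanding $\log F$ and $F^{-1/2}$ in powers of $F/F(z)-1$ gives
$$[\ell]_z+[U]_z=O(T^{-2}).\tag{4}$$

**Definition 2.4.** A *soft test* is a function $\psi=\Gamma(h_1,\dots,h_k)$ on $\mathbb C^N$, with $k\le T$, of the following form. Each $h_i$ is either the function $\ell$, or the real part of a coordinate of $U$, for some polynomial $f_i$ as above. The function $\Gamma$ maps the corresponding product of copies of $\mathbb R$ and $[-1,1]$ smoothly to $[0,1]$, and $|\partial^\gamma\Gamma|\le2^{|\gamma|}\gamma!$ for all multi-indices $\gamma$.

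Soft tests are tame on $\mathbb R^N$, because (4) gives $[\psi]_z\le\prod_i(1-2[h_i]_z)^{-1}-1=O(1/T)$. Every translate $\psi_y=\psi(\cdot+y)$ with $y\in\mathbb C^N$ is again a soft test.

A superscript "tr" denotes the value obtained when each jet $J(Z)$ is replaced by the truncated Taylor series $J^{\rm tr}=J+\Delta J$. If one of these vanishes, set $\psi^{\rm tr}=0$. When all the $f_i$ have degree at most $D$, we have exactly $\psi^{\rm tr}=\psi(Z+\xi)$.

**Lemma 2.5.** *For a soft test $\psi$ and a signal of weight $s\in\{0,\varepsilon\}$,*
$$\mathbb E\,|\psi^{\rm tr}-\psi-s\kappa\psi|=O(T^2\zeta).$$

*Proof.* First consider one polynomial, and set
$$\mathcal E=\sum_{h\in\{U,\overline U,\ell\}}\big(\omega(h)^2+|\Delta h-s\kappa h|\big).$$
By (4) and Lemma 2.3, $\mathbb E\mathcal E=O(\zeta)$. Suppose that $\mathcal E$ is below a small absolute constant. Then $s\kappa U$ and $s\kappa\ell$ are $O(\sqrt{\mathcal E})$. Multiplying the formal series of $e^\ell$ and $U$ modulo $t^{D+1}$ and setting $t=1$ gives
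$$J^{\rm tr}/|J|=U+\Delta U+U\Delta\ell+O(\mathcal E)=(1+s\kappa\ell)(U+s\kappa U)+O(\mathcal E).$$

In the same way, the identity $U\cdot\overline U=1$ gives $\Delta U\cdot\overline U+U\cdot\Delta\overline U=O(\mathcal E)$. Since $\kappa$ is a real operator, it follows that $|U+s\kappa U|=1+O(\mathcal E)$. As $\kappa\ell$ is real, we obtain
$$U^{\rm tr}=U+s\kappa U+O(\mathcal E),\qquad\ell^{\rm tr}=\ell+s\kappa\ell+O(\mathcal E).$$

Now let $\mathcal E_i$ be this quantity for $f_i$, and put $\mathcal E_*=k\sum_i\mathcal E_i$. Then $\mathbb E\mathcal E_*=O(T^2\zeta)$. When $\mathcal E_*$ is below a small constant, we have shown that $h_i^{\rm tr}=h_i+\Delta h_i+O(\mathcal E_i)$, and we also have $(\sum_i\omega(h_i))^2\le\mathcal E_*$. By Taylor's theorem and the formal chain rule respectively, both $\psi^{\rm tr}-\psi$ and $\Delta\psi$ equal
$$\sum_i\partial_i\Gamma\cdot\Delta h_i+O(\mathcal E_*).$$

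The complementary event has probability $O(T^2\zeta)$. Since $|\psi^{\rm tr}-\psi|\le1$ and $\|\Delta\psi\|^2=O(\zeta)$, Cauchy–Schwarz shows that it contributes $O(T^2\zeta)$ to $\mathbb E|\psi^{\rm tr}-\psi-\Delta\psi|$. Finally, Lemma 2.3 lets us replace $\Delta\psi$ by $s\kappa\psi$. ∎

To compare soft tests with actual tests, we use strong anticoncentration [Kan11, KM22] in the form established in the proof of [DK26, Lemma 7]: *if $G$ is a vector of real polynomials of degree at most $d$, then $\Pr\{|\nabla G(Z)|>t|G(Z)|\}=O(d/t)$.*

Apply this to $G=Jf$ with $t=T^3$, noting that $|Jf|^2-|f|^2\le T^{-8}|\nabla Jf|^2$. For real $f$ we obtain
$$|f|^2\ge(1-T^{-2})|Jf|^2\quad\text{with probability }1-O(T^{-2}).\tag{5}$$
This holds under $\mathbb Q_n$, and also under $\mathbb P_n$ by conditioning on $X$.

## 3 The Spiked Tensor Model: Exact Error Probabilities

### 3.1 Interpolating from Null to Planted

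Let $\Xi_j$ be the sum of the first $j$ of $m$ independent $D$-term signals of weight $\varepsilon$. Let $X'$ be an independent $D$-term signal of weight $-1$. Then $X+X'$ and $X'+\Xi_m$ are signals of weight $0$.

**Proposition 3.1.** *Assume $W_r\le T$ for $r\le D$. Let $\psi$ be a soft test such that*
$$\mathbb E|\psi_y(Z+\xi)-\psi_y^{\rm tr}|=O(T^2\zeta)\tag{6}$$
*uniformly over $y\in\mathbb C^N$ and signals $\xi$ of weight $0$ or $\varepsilon$. Put $P_j=\mathbb E\,\psi(Z+\Xi_j)$. Then, uniformly in $0\le j<m$,*
$$P_{j+1}-P_j=\varepsilon\,\mathbb E[g(Z)\psi(Z+\Xi_j)]+o(\varepsilon),\qquad\text{and}\qquad\mathbb E\,\psi(Z+X)=P_m+o(1).$$

*Proof.* For the first claim, condition on $y=\Xi_j$ and apply (6), Lemma 2.5 and (1) to $\psi_y$.

For the second, apply (6) and Lemma 2.5 twice with $s=0$. First take $y=X$ and $\xi=X'+\Xi_m$, and then take $y=\Xi_m$ and $\xi=X+X'$. This shows that $\psi(Z+X)$ and $\psi(Z+\Xi_m)$ are both within $o(1)$ in $L^1$ of $\psi(Z+X+X'+\Xi_m)$. ∎

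In the setting of Theorem 1.4, Proposition 1.3(c) gives $W_r\le T$. Condition (6) is automatic for soft tests built from polynomials of degree at most $D$.

### 3.2 Proof of Theorem 1.4: The Optimal Statistic

*Proof of Theorem 1.4(ii).* **The null law.** Fix $b>0$ and $t\in\mathbb R$. Let $f=g-t+\mathrm ib$ and $h=\operatorname{Re}f/|Jf|$, so that $(1+h)/2$ is a soft test. Write $Jf=(f,J')$. Then
$$\|J'\|^2\le\sum_{j\ge1}(T^{-8}D)^j\mu_n^2=o(1).$$
By (1), $\kappa Jf=(\mu_n^2,0)$. Lemma 2.2 therefore gives
$$\|Jf(Z+\Xi_1)-Jf(Z)-(\varepsilon\mu_n^2,0)\|=O(\zeta).$$

As a function of the jet, $h$ is bounded, and its first two derivatives are bounded where the jet has norm at least $b/2$. Also $|Jf(Z)|\ge b$. With $\phi_b(y)=y/\sqrt{y^2+b^2}$, Taylor's theorem gives
$$\mathbb Eh(Z+\Xi_1)-\mathbb Eh(Z)=\varepsilon\mu^2\,\mathbb E\phi_b'(g-t)+o(\varepsilon).$$
By Proposition 3.1 and $\mathbb Eg=0$, the left side also equals $\varepsilon\,\mathbb E[g\,\phi_b(g-t)]+o(\varepsilon)$.

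Since $g(Z)$ is bounded in $L^2$, it is tight, and every subsequential limit $G$ satisfies
$$\mathbb E[G\phi_b(G-t)]=\mu^2\,\mathbb E\phi_b'(G-t).$$
Integrate against $\frac12\chi'(t)\,dt$ for $\chi\in C_c^\infty(\mathbb R)$, and let $b\to0$. As $\frac12\phi_b'$ is an approximate identity, we obtain $\mathbb E[G\chi(G)]=\mu^2\mathbb E\chi'(G)$. This is Stein's characterization of $\mathcal N(0,\mu^2)$.

**The planted law.** Put $g_j=g(Z+\Xi_j)$. Since $\kappa$ commutes with translations, Lemma 2.2 and (1) give
$$\|g_{j+1}-g_j-\varepsilon\mu_n^2\|\le\zeta\|g_j\|.$$
Because $m\zeta\to0$, the norms $\|g_j\|$ are uniformly bounded and $\|g_m-g_0-\mu_n^2\|\to0$.

For $g_*=g(Z+X+X'+\Xi_m)$, the weight-zero case gives $\|g_*-g_m\|\le\zeta\|g_m\|$ and $\|g_*-g(Z+X)\|\le\zeta\|g(Z+X)\|$. Thus $g(Z+X)-g(Z)\to\mu^2$ in $L^2$. ∎

### 3.3 Proof of Theorem 1.4: The Bound on Power

*Proof of Theorem 1.4(i).* Extend the Boolean function $\Gamma$ multilinearly to $[-1,1]^k$, where all its partial derivatives are bounded by $1$. Then
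$$\psi=\Gamma(\operatorname{Re}f_1/|Jf_1|,\dots,\operatorname{Re}f_k/|Jf_k|)$$
is a soft test. By (5), $\mathbb E|\psi-\tau|=O(1/T)$ under both hypotheses. So $P_0\le\alpha+o(1)$ and $\mathbb P_n(\tau=1)=P_m+o(1)$.

For any real $z$ and any $y\in[0,1]$ we have $gy\le(g+\mu z)_+-\mu zy$. By part (ii), $\mathbb E(g+\mu z)_+\to\mu\varphi(z)+\mu z\Phi(z)$, uniformly for bounded $z$. Proposition 3.1 now gives
$$P_{j+1}-P_j\le\varepsilon\mu\varphi(z)+\varepsilon\mu z\big(\Phi(z)-P_j\big)+o(\varepsilon).$$
Take $z=z_j:=\Phi^{-1}(\alpha)+j\varepsilon\mu$, and put $\delta_j=P_j-\Phi(z_j)$. Then
$$\delta_{j+1}\le(1-\varepsilon\mu z_j)\delta_j+o(\varepsilon).$$
The multipliers are positive and equal to $1+O(\varepsilon)$. There are $1/\varepsilon$ steps, and $\delta_0\le o(1)$. Hence $\delta_m\le o(1)$, which is the claim. ∎

### 3.4 Proofs of the Corollaries

*Proof of Corollary 1.5.* If $\mu_n\not\to\infty$, pass to a subsequence on which it converges. Proposition 1.3(c) and Theorem 1.4(i) show that all three statements fail.

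Suppose $\mu_n\to\infty$. Statement 1 follows from Proposition 1.3(c). Fix $A>0$ and, for large $n$, choose $\lambda'\le\lambda$ at which $\mu_n$ would equal $A$. Put $\rho=\lambda'/\lambda$, and let $Z'$ be fresh Gaussian noise. The map $Y\mapsto\rho Y+\sqrt{1-\rho^2}Z'$ preserves the null and reduces the signal strength to $\lambda'$.

Thresholding the corresponding $g$ at $A^2/2$ has total error $2\Phi(-A/2)+o(1)$. Some fixed value of $Z'$ does at least as well, and it yields a polynomial of degree at most $D$ in $Y$. Letting $A$ grow slowly gives statements 2 and 3. ∎

*Proof of Corollary 1.6.* Use Proposition 1.3(b), first in the window. The terms $v_r$ with $r\le D/2$ are dominated by a geometric sequence, and each tends to $0$. For $r=D-j>D/2$ we have $v_r=O(e^{-j/4})$. For fixed $j$ with $pj$ even,
$$v_{D-j}\to\pi^{-1/2}e^{2t}e^{-j(p-2)/2},$$
while $v_{D-j}=0$ if $pj$ is odd. Dominated convergence gives the formula for $\mu^2$.

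The same bounds give $\mu_n\to0$ when $\lambda\le\lambda_D$. We then apply Theorem 1.4(i) to $\tau$ and $1-\tau$ along subsequences. When $\lambda\ge(1+\eta)\lambda_D$, we have $v_{D-1}+v_D\to\infty$. ∎

## 4 More on the Method

### 4.1 Connection to Spectral Methods

Consider a $\Lambda\times\Lambda$ matrix whose entries are polynomials of degree $d$. Theorem 4.4 of [KWB19] rules out thresholding its norm by means of the LDLR of degree about $d\log\Lambda$. It assumes a constant multiplicative gap and type I error $e^{-\Omega(d\log\Lambda)}$. Its authors point out both the restrictive error assumption and the excessive degree. For tensor PCA we remove both, and we allow the gap to vanish.

**Theorem 4.1.** *Let $p\ge3$ and $n\le\Lambda\le\exp(n^c)$. Let $M(Y)$ be a real symmetric $\Lambda\times\Lambda$ matrix with entries of degree at most $D$. If $\lambda\le\Lambda^{-10/D}\lambda_D$, then for any thresholds $B=B_n>0$,*
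$$\mathbb P_n\big(\|M\|_{\rm op}\ge(1+n^{-c})B\big)\le\mathbb Q_n\big(\|M\|_{\rm op}\ge B\big)+o(1).$$

Taking $D=\max(d,\lceil\log\Lambda\rceil)$ shows that such a spectral method needs
$$\lambda=\Omega\big(n^{-p/4}(d+\log\Lambda)^{(2-p)/4}\big).$$
When $\log\Lambda=o(d)$, it needs $\lambda\ge(1-o(1))\lambda_d$. The proof is in Appendix A.2.

### 4.2 Extensions to Larger Degrees

We have not optimized $c$. For tensors of high order, a different proof of the key estimate reaches any polynomial degree below $n$.

**Theorem 4.2.** *For every $\delta<1$ there is a $p_0$ with the following property. Let $p\ge p_0$, let the prior be Rademacher, and let $n^c\le D\le n^\delta$. If $\lambda\le(1-\eta)\lambda_D$ for a fixed $\eta\in(0,1)$, then every degree-$D$ threshold test satisfies $\Pr\{\tau(Z+X)\ne\tau(Z)\}\to0$.*

The proof is in Appendix A.3. In this range we prove only the lower bound. For small orders such as $p=3$, extending Corollary 1.6 to all $D=o(n)$ remains open.

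## A Omitted Proofs

### A.1 Proof of Proposition 1.3

If $pr$ is odd, $\mathcal C_r$ is empty. Otherwise
$$|\mathcal C_r|=\gamma_r\,(pr-1)!!\;n(n-1)\cdots(n-pr/2+1),$$
where $\gamma_r>0$ is the probability that a uniform matching of the $pr$ positions connects the rows. The falling factorial is $(1-o(1))n^{pr/2}$, uniformly for $r\le D$.

For $p=2$, there are $2^{r-1}(r-1)!$ connected matchings, so $\gamma_r=\Theta(r^{-1/2})$. For $p\ge3$, a given set of $j$ rows is matched within itself with probability either $0$ or
$$\binom{pr/2}{pj/2}\Big/\binom{pr}{pj}\le\binom{pr}{pj}^{-1/2}\le\binom rj^{-p/2}.$$
Hence $1-\gamma_r\le\sum_{1\le j\le r/2}\binom rj^{-1/2}\to0$. Parts (a) and (b) now follow from Stirling's formula.

For (c), suppose $\mu_n=O(1)$. If $pr$ is even, then $W_r=O(v_r/\gamma_r)$, which is $O(\sqrt r)$ for $p=2$ and $O(1)$ for $p\ge3$. If $pr$ is odd, use $W_1=O(W_2^{1/2})$ and, for $r\ge3$, $W_r=O(W_{r-1}^{r/(r-1)})$.

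Theorem 2.6 of [KWB19] states that, for independent copies $X^1,X^2$ of $X$,
$$\|L_n^{\le D}\|^2=\sum_{r=0}^D\frac{\mathbb E\langle X^1,X^2\rangle^r}{r!}=\sum_{r=0}^D\frac1{r!}\sum_{u\in[n]^{r\times p}}(\mathbb EX^u)^2.$$
The term $r=0$ and the arrays in the sets $\mathcal C_r$ give the lower bound, for any $\lambda$. Splitting into connected components shows that arrays whose letters all occur twice contribute at most $e^{\mu_n^2}$.

Any other contributing array has $a\ge1$ positions whose letters occur at least three times. The count (3) bounds their total by
$$\sum_{r\le D}2W_r\sum_{a\ge1}(2p^2r^2n^{2c-1/6})^a=o(1).\qquad∎$$

### A.2 Lower Bound Against Spectral Methods

*Proof of Theorem 4.1.* We may assume $B=1$ and $M\not\equiv0$. Put $\rho=\lambda/\lambda_D$, so that $\rho^D\le\Lambda^{-10}$. By Proposition 1.3(a),
$$W_r\le\Lambda^{-20r/D}(r/D)^{r/2}.$$
This is at most $\Lambda^{-10}$ for $r>D/2$, and at most $2^{-(r-1)/2}(\log\Lambda)^{-1/2}$ otherwise. Hence $\mu_n\to0$.

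Let $q=\lceil4n^c\log\Lambda\rceil$ and $f=(I,M,\dots,M^q)$, which has degree at most $T$. Define
$$\psi=\big(1+|Jf|^2/\Lambda^2\big)^{-1}.$$
As a function of $\ell$, this is analytic and bounded by $1$ on the strip $|\operatorname{Im}\ell|\le\pi/4$. By Cauchy's estimates it is a soft test.

If $\|M\|_{\rm op}\ge1+n^{-c}$, then $|f|\ge\Lambda^2$ and $\psi=o(1)$. If $\|M\|_{\rm op}<1$, then $|f|^2\le(q+1)\Lambda$, so $\psi=1-o(1)$ on the event in (5). It therefore suffices to verify (6), since Proposition 3.1 then gives
$$|\mathbb E\psi(Z+X)-\mathbb E\psi(Z)|\le\mu_n+o(1)=o(1).$$

**Decay of the first $D$ coefficients.** Fix $y$, and replace $M$ by the complex matrix polynomial $M(\cdot+y)$. Let $J_j$ be the jet of $M^j$, so that $J=(J_j)_{j\le q}$. The tensor $\xi/\rho$ is a signal for the model of strength $\lambda_D$, in which $W_r\le1$.

Apply Lemma 2.3 in that model to the polar coordinates of each $J_j$. Outside an event of probability $O(T\zeta)$, all of them satisfy $\omega(U)+\omega(\ell)\le1/10$. The product rule then gives
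$$\sum_{r=1}^D\rho^{-r}|J_j^{[r]}|\le\tfrac14|J_j|\qquad\text{for all }j\le q.\tag{7}$$
We show that (7) implies $|\psi(Z+\xi)-\psi^{\rm tr}|=O(1/\Lambda)$. This proves (6), because $1/\Lambda\le\zeta$.

**The case $|J|\le\Lambda^2$.** Identify the jet of a matrix polynomial $G$ at $z$ with the polynomial $w\mapsto G(z+T^{-4}w)$. Jets can then be multiplied. Jets $A,A'$ of degree at most $T$ satisfy $|AA'|\le(T+1)|A||A'|$, because the sum of the norms of the homogeneous parts is submultiplicative.

Put $A_j(t)=J_j(Z+t\xi)=A_1(t)^j$, and let $\widetilde A_j$ be its truncation at degree $D$ in $t$. Since $A_1$ has degree at most $D$, we can write
$$A_1\widetilde A_j=\widetilde A_{j+1}+R_j,$$
where $R_j$ consists of at most $D^2$ terms $J_1^{[a]}J_j^{[b]}t^{a+b}$ with $a,b\le D<a+b$. By (7),
$$|R_j(1)|\le D^2(T+1)\rho^D\Lambda^4\le\Lambda^{-5},\qquad|\widetilde A_j(1)|\le\tfrac54\Lambda^2.$$
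Now $A_j-\widetilde A_j=\sum_{i<j}A_{j-1-i}R_i$. Induction on $j$ therefore gives $|A_j(1)|\le2\Lambda^2$ and $|A_j(1)-\widetilde A_j(1)|\le\Lambda^{-2}$. Thus $|J(Z+\xi)-J^{\rm tr}|\le1/\Lambda$. As $\psi$ is $1$-Lipschitz in the jet, this case is done.

**The case $|J|>\Lambda^2$.** By (7), $|J^{\rm tr}|\ge\frac34\Lambda^2$. Replacing $M$ by $\theta M$ multiplies $J_j$ by $\theta^j$ and preserves (7). Choose $\theta\in(0,1)$ so that the rescaled jet has norm $\Lambda^2$ at $Z$.

By the first case, the rescaled jet has norm at least $\Lambda^2/2$ at $Z+\xi$. The original jet there is at least as large. So both $\psi(Z+\xi)$ and $\psi^{\rm tr}$ are $O(\Lambda^{-2})$. ∎

### A.3 Lower Bound for Tensors of High Order

*Proof of Theorem 4.2.* Here we take $T=n$, and define $\varepsilon$ and $\zeta$ from $T$ as before. We will prove the first inequality of Lemma 2.2 for $\xi=X$, with $0$ in place of $s$. When $s=0$, the proofs of Lemmas 2.3 and 2.5 use nothing about $\xi$ except that inequality and $|\xi|\le n^p$. They then give $\mathbb E|\psi(Z+X)-\psi(Z)|\to0$ for the soft test of Section 3.3, and (5) finishes the proof.

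**A recursion.** Write $\partial_X^{(r)}=\langle X,\nabla\rangle^r/r!$. Let $\mathcal W_r$ be the set of distributions on $\{\pm1\}^n$ whose largest and smallest masses have ratio at most $n^{2p(D-r)}$. Let $b_r(d)$ be the supremum of $\mathbb E_{x\sim\nu}\mathbb E_Z|\partial_X^{(r)}h|^2$ over $\nu\in\mathcal W_r$ and unit vectors $h$ of pure Hermite degree $d$. Then $b_0(d)=1$, and $b_r(d)=0$ for $d<r$.

Fix $\nu\in\mathcal W_r$. By duality, it suffices to bound the adjoint map on families $(h_x)$ of Hermite degree $d-r$ with $\mathbb E_\nu\|h_x\|^2=1$. Let $x,x'\sim\nu$ be independent, with spikes $X,X'$. The commutation relation $[\partial_{X'},\partial_X^*]=\langle X,X'\rangle$ gives
$$\big\|\mathbb E_x(\partial_X^{(r)})^*h_x\big\|^2=\sum_{j=0}^r\mathbb E_{x,x'}\frac{\langle X,X'\rangle^j}{j!}\big\langle\partial_{X'}^{(r-j)}h_x,\ \partial_X^{(r-j)}h_{x'}\big\rangle_{L^2(\mathbb Q_n)}.$$

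Let $K_j(x,x')=\lambda^{2j}\max(1,|\langle x,x'\rangle|)^{pj}/j!$. Let $\Theta_j$ and $\theta>0$ be its Perron eigenvalue and eigenfunction on $L^2(\nu)$. The weighted arithmetic–geometric mean inequality bounds the $j$-th term by
$$\mathbb E_{x,x'}\,K_j(x,x')\frac{\theta(x')}{\theta(x)}\,\mathbb E_Z\big|\partial_{X'}^{(r-j)}h_x\big|^2.$$
For each $x$, the measure $K_j(x,\cdot)\,\theta\,\nu/(\Theta_j\theta(x))$ is a probability distribution. It lies in $\mathcal W_{r-j}$, since $K_j$ and hence $\theta$ each vary by a factor of at most $n^{pj}$. Taking suprema over $\nu$, also in $\Theta_j$, we get
$$b_r(d)\le b_r(d-r)+\sum_{j=1}^r\Theta_j\,b_{r-j}(d-r).\tag{8}$$

**Bounding the eigenvalues.** Integrating the eigenvalue equation shows that $\Theta_j=\mathbb EK_j(x,x')$, where $x\sim\nu$ and, independently, $x'$ has law proportional to $\theta\nu$. Both laws have density at most $e^H$ with respect to the uniform measure, where $H=2pD\log n$.

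Two-function hypercontractivity [O'D14] states that $\langle F,\mathrm T_\varrho G\rangle\le\|F\|_{1+|\varrho|}\|G\|_{1+|\varrho|}$, where $\mathrm T_\varrho$ is the noise operator on the cube. Applied to these two densities with $\varrho=\tanh\beta$, it gives
$$\mathbb Ee^{\beta\langle x,x'\rangle}\le(\cosh\beta)^ne^{2H|\varrho|}\le e^{n\beta^2/2+2H|\beta|}.$$
For $q\ge1$, take $\beta=q/(\sqrt{qn}+3H)$. Then
$$\mathbb E\max(1,|\langle x,x'\rangle|)^q\le2\Big(\frac q{e\beta}\Big)^qe^{n\beta^2/2+3H\beta}\le2\big(\sqrt{qn/e}+6H\big)^q.$$
For the last step, put $y=\sqrt{qn}/(\sqrt{qn}+3H)$. The middle expression equals $2(\sqrt{qn/e}\,y^{-1}e^{(1-y)^2/2})^q$, and $e^{(1-y)^2/2}\le2-y$.

Let $\chi=\min(c,1-\delta)/3$. Taking $q=pj$ and using $j!\ge(j/e)^j$, we obtain for large $n$
$$\Theta_j\le2\Big[(1-\eta)^2\,\frac Dj\Big(\sqrt{j/D}+n^{-\chi}\Big)^p\Big]^j.$$
If $j/D\le n^{-\chi}$, the bracket is at most $n(2n^{-\chi/2})^p$, which is below $n^{-151}$ once $p\ge p_0(\delta)$. Otherwise $j\ge n^{c/2}$, and the bracket is at most $(1-\eta)^2(1+n^{-\chi/2})^p\le1-\eta$. In both cases $\Theta_j\le n^{-150}$.

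Induction in (8) now gives $b_r(d)\le dDn^{-150}\le n^{-131}$ for $1\le r\le D$ and $d\le n^{18}$. This is smaller than $(T^{19}\varepsilon^2)^2=n^{-122}$, as required. ∎
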